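\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\hat{Q}_{k,s}}
\newcommand{\dist}[2]{\left\|{\cal L}(#1)-{\cal L}(#2)\right\|}

\begin{document}

\title{An Elementary Proof of the Poisson Approximation \\
for the Number of Frequent Itemsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To judge whether a dataset has surprisingly many frequent itemsets, one
needs the distribution of their number in random data. Kirsch,
Mitzenmacher, Pietracaprina, Pucci, Upfal and Vandin used the
Chen-Stein method to show that, for high enough support thresholds,
this distribution is close to Poisson. We give a short proof of their
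theorem, with the same error rates over the whole range of parameters,
from the union bound, convexity and the Cauchy-Schwarz inequality. The
key step pairs the transactions that support one itemset with those
that support another. It leads to a single explicit inequality, from
which both the uniform and the general form of the theorem follow by
substitution.
\end{abstract}

\section{Introduction}

An itemset is \emph{frequent} in a dataset if at least $s$ transactions
contain it, where $s$ is a given support threshold. Some itemsets reach
the threshold by chance. Kirsch et al.~\cite{KirschMPPUV} therefore
proposed to choose $s$ by comparing the observed number of frequent
itemsets of size $k$ with the corresponding number $\Q$ in a random
dataset. Their main theoretical result, on which the comparison is
based, is that $\Q$ is approximately Poisson.

The original proof invokes the Chen-Stein theorem and then estimates
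its error terms. For this it classifies pairs of frequent itemsets by
two parameters, the number of shared items and the number of shared
transactions. Each class involves its own moments of the item
frequencies, which are bounded by fractional powers of one high moment,
and a case analysis locates the dominant term of the resulting double
sum. The computation is carried out twice, once for uniform frequencies
and once for random ones.

In this paper we prove the result without the Chen-Stein theorem, the
double sum or the case analysis, and we treat both kinds of frequencies
at once.

\subsection{The model}\label{sec:model}

There are $n$ items and $t$ transactions $T_1,\dots,T_t$. Each item $x$
has a frequency $R_x\in[0,1]$, and the frequencies are independent
random variables. Given the vector $\vec R$ of all frequencies, the
$nt$ events $x\in T_u$ are independent, and $x\in T_u$ has probability
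$R_x$. In the theorems of \cite{KirschMPPUV} all the $R_x$ are
distributed as one variable $R$, which may depend on $n$. We do not
need a common distribution, so fixed unequal frequencies are allowed as
well.

Fix integers $k,s\ge1$. For a set $X$ of $k$ items (a
\emph{$k$-itemset}), let $Z_X$ be the indicator of the event that $X$
is frequent. Put
\[
\Q=\sum_{|X|=k}Z_X,\qquad \lambda=\E[\Q].
\]
Throughout, $U$ denotes a Poisson variable of mean $\lambda$, and the
\emph{variation distance} is
\[
\dist{\Q}{U}=\sup_{A\subseteq\{0,1,2,\dots\}}
\left|\Pr(\Q\in A)-\Pr(U\in A)\right|.
\]

\subsection{Our Results}\label{sec:results}

Everything is controlled by the two numbers
\begin{equation}\label{eq:param}
\theta=\sum_x\sqrt{\E[R_x^{2s}]},\qquad \mu=t^s\theta^k.
\end{equation}
We show that the variation distance is at most $2\mu(\theta+\mu)$
whenever $\theta\le1$ (Theorem~\ref{thm:explicit}). Substituting the
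parameters gives Theorems~2 and~3 of \cite{KirschMPPUV}, which carry
the same numbers below.

The proof rests on two observations. First, the hypotheses of both
theorems force $\lambda=O(n^{-1/2})$. By itself this does not give the
stated rates, but it means that an error of $\lambda^2$ is affordable.
The Chen-Stein theorem can then be replaced by a pointwise inequality
between integers, and it remains only to bound the expected number of
pairs of distinct frequent itemsets.

Second, if two itemsets are frequent, then their supporting
transactions yield $s$ disjoint pairs, a shared transaction being
paired with itself. This reduces threshold $s$ to threshold $1$: the
joint probability is bounded by the $s$-th power of a sum of two terms,
and we never have to count the shared transactions.

\subsection{Related Work}

The closest work is \cite{KirschMPPUV}, and we know of no proof of its
Poisson approximation theorems by another route. Our comparisons and
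theorem numbers refer to the arXiv version. From that paper we retain
the use of a union bound over $s$ supporting transactions for each
itemset, and the idea of controlling the frequencies through their
$2s$-th moment. The form of the Chen-Stein method used there is that of
Arratia, Goldstein and Gordon~\cite{ArratiaGG89}.

Our tools are classical. Lemma~\ref{lem:small} is a standard kind of
estimate, a variant of truncated inclusion-exclusion, and we claim no
novelty for it. Bounding the probability of $s$ disjoint occurrences by
the $s$-th power of a first moment, divided by $s!$, is the
disjointness lemma of Erd\H{o}s and Tetali~\cite{ErdosT90}; see also
\cite[Chapter~8]{AlonS08}. We include its one-line argument. What we
add is the pairing that makes it applicable to two overlapping
itemsets.

With equal fixed frequencies, the random dataset is the bipartite graph
underlying a random intersection graph. Rybarczyk and
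Stark~\cite{RybarczykS16} prove Poisson approximations for induced
subgraph counts in that model, using Stein's method and an analysis of
overlapping clique covers. Rybarczyk and Serafin~\cite{RybarczykS26}
estimate subgraph probabilities there over a wider range of parameters.
These papers concern statistics different from $\Q$.

\subsection{Organization of the Paper}

Section~\ref{sec:poisson} contains the complete proof.
Subsection~\ref{sec:smin}, which the proof does not need, relates our
estimates to the threshold $s_{\min}$ of \cite{KirschMPPUV}.
Section~\ref{sec:conclusions} concludes.

\section{Poisson Approximation Result}\label{sec:poisson}

We begin by reducing the problem to counting ordered pairs of distinct
frequent itemsets.

\begin{lemma}\label{lem:small}
$\dist{\Q}{U}\le\E[\Q(\Q-1)]+\lambda^2$.
\end{lemma}

\begin{proof}
Let $A$ be a set of nonnegative integers. Passing to the complement if
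necessary, we may assume that $0\notin A$. For every integer $j\ge0$,
\[
\left|\one_A(j)-j\,\one_A(1)\right|\le j(j-1),
\]
because the left side vanishes for $j=0,1$ and is at most $j$ for
$j\ge2$. Substitute $j=\Q$ and $j=U$ and take expectations. This shows
that $\Pr(\Q\in A)$ is within $\E[\Q(\Q-1)]$ of $\lambda\one_A(1)$, and
that $\Pr(U\in A)$ is within $\E[U(U-1)]=\lambda^2$ of the same number.
\end{proof}

Next comes the pairing argument. Write $R_X=\prod_{x\in X}R_x$ for the
probability, given $\vec R$, that a fixed transaction contains $X$.

\begin{lemma}\label{lem:pair}
For any $k$-itemsets $X$ and $Y$,
\[
\E[Z_XZ_Y\mid\vec R]\le (tR_{X\cup Y})^s+(t^2R_XR_Y)^s.
\]
\end{lemma}

\begin{proof}
Condition on $\vec R$, so that the transactions are independent. Call a
pair $(u,v)\in\{1,\dots,t\}^2$ \emph{good} if $X\subseteq T_u$ and
$Y\subseteq T_v$. The probability $q_{uv}$ of this event is
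$R_{X\cup Y}$ if $u=v$, and $R_XR_Y$ otherwise.

Suppose that $Z_XZ_Y=1$. Choose $s$ indices $u$ with $X\subseteq T_u$
and $s$ indices $v$ with $Y\subseteq T_v$. Pair each index chosen twice
with itself, and match the remaining $u$'s to the remaining $v$'s
arbitrarily. We obtain $s$ good pairs that are \emph{disjoint}, meaning
that no two of them share an index.

Disjoint pairs are good independently. By the union bound,
$\E[Z_XZ_Y\mid\vec R]$ is therefore at most the sum of the products
$\prod_{(u,v)\in M}q_{uv}$ over all sets $M$ of $s$ disjoint pairs.
Each such product occurs $s!$ times in the expansion of
$(\sum_{u,v}q_{uv})^s$, so
\[
\E[Z_XZ_Y\mid\vec R]\le\frac{1}{s!}\left(tR_{X\cup Y}+t^2R_XR_Y\right)^s.
\]
Finally, $(y+z)^s\le2^{s-1}(y^s+z^s)$ for $y,z\ge0$ by convexity, and
$2^{s-1}\le s!$.
\end{proof}

Summing over itemsets gives the explicit bound.

\begin{theorem}\label{thm:explicit}
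Let $\theta$ and $\mu$ be as in \eqref{eq:param}. If $\theta\le1$, then
$\lambda\le\mu$ and
\[
\dist{\Q}{U}\le\E[\Q(\Q-1)]+\lambda^2\le2\mu(\theta+\mu).
\]
\end{theorem}

\begin{proof}
Let $w_x=\sqrt{\E[R_x^{2s}]}$, and let $w_S=\prod_{x\in S}w_x$ for any
set $S$ of items. Independence of the frequencies gives
$\E[R_S^{2s}]=w_S^2$. Hence, by the Cauchy-Schwarz inequality, any sets
$S,S'$ satisfy
\begin{equation}\label{eq:cs}
\E[R_S^s]\le w_S,\qquad \E[R_S^sR_{S'}^s]\le w_Sw_{S'}.
\end{equation}
Expanding $\theta^m=(\sum_xw_x)^m$ shows that
\begin{equation}\label{eq:sum}
\sum_{|S|=m}w_S\le\frac{\theta^m}{m!}\le\theta^m.
\end{equation}

Let $X$ and $Y$ range over $k$-itemsets. A union bound over sets of $s$
transactions gives $\E[Z_X]\le t^s\E[R_X^s]\le t^sw_X$, and so
$\lambda\le\mu$. By Lemma~\ref{lem:pair} and \eqref{eq:cs},
\begin{equation}\label{eq:two}
\E[Z_XZ_Y]\le t^sw_Xw_{Y\setminus X}+t^{2s}w_Xw_Y.
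\end{equation}
We sum this over ordered pairs $X\ne Y$. The left side adds up to
$\E[\Q(\Q-1)]$, and the last term to at most $\mu^2$. For the remaining
term, note that $G=X\cap Y$ is a proper subset of $X$, and that
$Y\setminus X$ has $k-|G|\ge1$ items. By \eqref{eq:sum} and
$\theta\le1$,
\begin{equation}\label{eq:shared}
t^s\sum_Xw_X\sum_{Y\ne X}w_{Y\setminus X}
\le t^s\sum_Xw_X\sum_{G\subsetneq X}\theta^{k-|G|}
\le t^s\cdot\frac{\theta^k}{k!}\cdot2^k\theta
\le2\mu\theta.
\end{equation}
Thus $\E[\Q(\Q-1)]\le2\mu\theta+\mu^2$, and Lemma~\ref{lem:small}
completes the proof.
\end{proof}

We now read off the two theorems of Kirsch et al., starting with
uniform frequencies.

\begin{theorem}[{\cite[Theorem~2]{KirschMPPUV}}]\label{thm:uniform}
Let $n\to\infty$, with $k$ and $s\ge2$ bounded. Suppose that every
$R_x$ equals $\gamma/n$ and that $t=O(n^c)$, where $\gamma$ and $c$ are
constants and $0<c\le(k-1)(1-1/s)$. Then
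\[
\dist{\Q}{U}=O(1/n^{2s-2}).
\]
\end{theorem}

\begin{proof}
Here $\theta=\gamma^sn^{1-s}$, which is at most $1$ for large $n$, and
$\mu=O(n^{cs-k(s-1)})=O(n^{1-s})$. Apply Theorem~\ref{thm:explicit}.
\end{proof}

The general theorem is no harder.

\begin{theorem}[{\cite[Theorem~3]{KirschMPPUV}}]\label{thm:general}
Let $n\to\infty$, with $k$ and $s\ge2$ bounded. Suppose that every
$R_x$ is distributed as $R$, that $\E[R^{2s}]=O(n^{-a})$ and that
$t=O(n^c)$, where the constants $a$ and $c$ satisfy
\[
2<a\le2s,\qquad 0<c\le\frac{(k-1)(a-2)+\min(2a-6,0)}{2s}.
\]
Then
\[
\dist{\Q}{U}=O(1/n).
\]
\end{theorem}

\begin{proof}
Put $d=(a-2)/2>0$. Then $\theta=O(n^{-d})$, which is at most $1$ for
large $n$, and $\mu=O(n^{cs-kd})$. The upper bound on $c$ says exactly
that
\[
cs-kd\le\min(d-1,\,-d).
\]
Hence $\mu=O(n^{d-1})$ and $\theta+\mu=O(n^{-d})$. Their product is
$O(1/n)$, and Theorem~\ref{thm:explicit} applies.
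\end{proof}

The assumption $a\le2s$ was not used. Moreover, $\mu\theta$ and $\mu^2$
are both $O(1/n)$ as soon as $cs-kd\le\min(d-1,-1/2)$.
Theorem~\ref{thm:general} therefore remains true with $\min(2a-6,0)$
replaced by $\min(2a-6,a-3)$, which enlarges the range of $c$ when
$a>3$.

\subsection{Bounds on the Chen-Stein terms and on $s_{\min}$}
\label{sec:smin}

The testing procedures of \cite{KirschMPPUV} use the least threshold
$s_{\min}$ at which $b_1+b_2\le\epsilon$. Here $\epsilon$ is a given
tolerance, and
\[
b_1=\sum_{X\cap Y\ne\emptyset}\E[Z_X]\,\E[Z_Y],\qquad
b_2=\sum_{X\cap Y\ne\emptyset,\ X\ne Y}\E[Z_XZ_Y]
\]
are the Chen-Stein error terms, summed over ordered pairs of
$k$-itemsets. Clearly $b_1\le\lambda^2$ and $b_2\le\E[\Q(\Q-1)]$. The
bounds of Theorems~\ref{thm:explicit}--\ref{thm:general} thus hold for
$b_1+b_2$ too. In particular, $s_{\min}\le s$ for every $s$ at which
$\theta\le1$ and $2\mu(\theta+\mu)\le\epsilon$. For fixed frequencies
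$f_x$, this sufficient condition depends on them only through
$\theta=\sum_xf_x^s$.

Lemma~\ref{lem:small} is informative only when $\lambda$ is small, but
the pairing argument has no such limitation. Choosing a common item
first, we get
\[
\sum_{X\cap Y\ne\emptyset}w_Xw_Y\le\sum_x\left(w_x\theta^{k-1}\right)^2.
\]
For identically distributed frequencies the right side is
$\theta^{2k}/n$. In that case, if $\theta\le1$, the bound
$\E[Z_X]\le t^sw_X$ together with \eqref{eq:two} and \eqref{eq:shared}
gives
\[
b_1+b_2\le2\mu\theta+2\mu^2/n.
\]
Each $Z_X$ is independent of the family $\{Z_Y:Y\cap X=\emptyset\}$,
and under this condition the Chen-Stein theorem
\cite[Theorem~1]{ArratiaGG89} states, in our normalization, that
$\dist{\Q}{U}\le b_1+b_2$. So, at the price of quoting that theorem,
the same estimates give an error $O(\theta+1/n)$ whenever $\mu$ is
bounded, even if $\lambda$ does not tend to zero. That regime lies
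outside Theorems~\ref{thm:uniform} and~\ref{thm:general}.

\section{Conclusions}\label{sec:conclusions}

The Poisson approximation theorems of Kirsch et al.\ follow from one
elementary inequality with absolute constants. Its two terms have a
direct meaning: $\mu\theta$ accounts for two itemsets supported by the
same $s$ transactions, and $\mu^2$ for two itemsets supported by
separate ones. Once the transactions are paired, convexity disposes of
all intermediate overlaps. Our work concerns only the approximation
theorems, and leaves the Monte Carlo and false discovery rate
procedures of \cite{KirschMPPUV} as they are.

\end{document}
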